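# A Short Analysis of Parallel Greedy Maximal $b$-Matching in Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the guarantees of PB-bM, the batch-vote algorithm of Bakhshan, Grosu, Reinstädtler, and Schulz for maximal $b$-matching in hypergraphs. On a hypergraph with $m$ edges and $m'$ vertex–edge incidences, and for every priority order, the algorithm returns the sequential greedy matching within $m$ rounds. In the binary fork–join model with standard randomized primitives, its depth is $\mathcal O(m\log^2 m')$ with high probability, and its expected work is $\mathcal O(m')$ if the order is uniformly random. The correctness proof rests on one invariant: the greedy matching contains every edge matched so far and no edge discarded so far. This removes the need to analyze the order in which a vertex acquires its matches, and the need for separate proofs of feasibility and maximality.

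## 1 Introduction.

Let $G=(V,E)$ be a hypergraph in which each vertex $v$ has a positive integer capacity $b(v)$. A *$b$-matching* is a set of edges that uses each vertex $v$ at most $b(v)$ times. It is *maximal* if no larger $b$-matching contains it. Such sets describe, for example, tasks that can run together when each task occupies several resources of limited supply.

The simplest way to find a maximal $b$-matching is to go through the edges in a *priority order* $\pi$ and keep every edge that still fits. This algorithm is called SeqGreedy, and its output $M^*$ is the *lexicographically first* maximal $b$-matching. A parallel algorithm that also outputs $M^*$ can replace it without affecting any later computation.

Bakhshan, Grosu, Reinstädtler, and Schulz [1] proved that their algorithm PB-bM does so. Each vertex votes for as many of its best remaining edges as it has free slots, and an edge is matched when all its endpoints have voted for it. The obstacle in their analysis is that a vertex may be matched to a later edge while an earlier one is undecided. They therefore prove a saturation lemma, which reconstructs the history of a full vertex and compares its matches with the edges it discards. The lemma relies on four loop invariants. Together with a separate theorem on termination and maximality, it feeds a two-way induction on priorities.

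That history is not needed. We compare the run with $M^*$ from the start, and show that the current matching $M$ and the set $L$ of undecided edges always satisfy

$$M\subseteq M^*\subseteq M\cup L. \tag{1.1}$$

Each inclusion preserves the other. As long as no edge of $M^*$ has been discarded, a vote of $v$ for $e$ certifies that SeqGreedy has room for $e$ at $v$. As long as only edges of $M^*$ have been matched, a full vertex already has all its edges of $M^*$. When $L$ becomes empty, the two sides meet.

**Contributions.** We reprove the guarantees of [1] for the same algorithm, with arbitrary capacities and edge sizes. The algorithm and the bounds are theirs; our contribution is the proof.

- For every priority order and every schedule, PB-bM returns $M^*$ after at most $|M^*|\le m$ rounds (Theorem 4.3). This part uses no outside result.
- For a uniformly random order, its expected work is $\mathcal O(m')$, where $m'$ is the number of vertex–edge incidences (Theorem 4.4).
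- For every order, each round has depth $\mathcal O(\log^2m')$ and the whole run has depth $\mathcal O(m\log^2m')$, both with high probability (Theorem 4.5).

The last two bounds hold in the binary fork–join model with prefix sums, semisorting, and random permutation at their standard costs, which [1] also assumes. We implement the algorithm with plain arrays, so the dynamic sets used in [1] are not required.

## 2 Related work.

**Greedy matching in parallel.** For unit capacities and a random order, Blelloch, Fineman, and Shun [4] showed that the greedy matching can be found in polylogarithmically many rounds. Fischer and Noever [6] reduced the bound to a logarithm. Blelloch and Brady [2] obtained linear expected work on hypergraphs, using the forward-moving pointers and vote counters on which PB-bM is built.

**Parallel $b$-matching.** On ordinary graphs, the rule of matching mutual proposals, made in batches up to the remaining capacity, appears in the GreedyMR algorithm of De Francisci Morales, Gionis, and Sozio [5]. Georgiadis and Papatriantafilou [8] study a related distributed algorithm. Khan et al. [9] prove that $b$-Suitor, a different proposal algorithm for graphs, returns the greedy $b$-matching. The only earlier analysis of PB-bM that we know is [1].

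**Origins of the argument.** Invariants of the form (1.1) are classical. Tarjan's color invariant [10, Chapter 6] keeps a minimum spanning tree between the accepted edges and the edges not yet rejected. Gale and Shapley [7] prove optimality of deferred acceptance by showing that no attainable partner is ever rejected. We apply this pattern to batch voting. From [1, 2] we retain the use of the first undecided edge to show progress, the charging of work to incidences, bucket sorting, and doubling search. Our Lemma 4.1 is the part of the bookkeeping of [1] that is still needed.

## 3 Preliminaries.

### 3.1 Hypergraphs and $b$-matching.

We write $m=|E|$. An edge $e$ has a nonempty set $V(e)$ of endpoints, and $V(S)$ is the set of all endpoints of the edges in $S$. A *pin* is a pair $(v,e)$ with $v\in V(e)$. The number of pins is $m'=\sum_v\deg(v)$. We assume that there are no isolated vertices, so $|V|,m\le m'$, and that $m'\ge2$.

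A priority order is a bijection $\pi:E\to\{1,\dots,m\}$. Edge $f$ *precedes* edge $e$ if $\pi(f)<\pi(e)$. A bound holds *with high probability* (w.h.p.) if, for each constant $c$, it fails with probability at most $(m')^{-c}$. Its hidden constant may depend on $c$.

### 3.2 The fork–join cost model.

Tasks share memory and may fork two children and wait for both. *Work* counts all operations, and *depth* is the length of the longest chain of dependent operations. A parallel loop with $k$ iterations has overhead $\mathcal O(k)$ in work and $\mathcal O(\log k)$ in depth. We use two standard facts about lists of length $k\ge 2$.

- **(P1)** Prefix sums, and hence filtering, take $\mathcal O(k)$ work and $\mathcal O(\log k)$ depth. Prefix sums also let us concatenate lists in linear work and logarithmic depth.
- **(P2)** *Grouping* (semisorting) makes items with equal keys contiguous. Both grouping and generating a uniformly random permutation take $\mathcal O(k)$ expected work. For every $t\ge1$, their depth is $\mathcal O(t\log k)$ with probability at least $1-k^{-t}$ [3, Theorem 1.1, Table 1, and footnote 1].

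The routines in (P2) use the test-and-set instruction of the model in [3]. We use it nowhere else.

### 3.3 The sequential greedy algorithm.

SeqGreedy visits the edges by increasing $\pi$. It takes $e$ exactly when every endpoint $v$ of $e$ lies on fewer than $b(v)$ edges taken earlier. Its output $M^*$ is therefore a maximal $b$-matching, and it satisfies the following.

- **(G)** If, at every $v\in V(e)$, fewer than $b(v)$ edges of $M^*$ precede $e$, then $e\in M^*$.

## 4 The batch-vote algorithm (PB-bM).

The algorithm maintains a matching $M$ and a set $L$ of *alive* edges. Each edge $e$ has a vote count $\mathtt{counter}(e)$. Each vertex $v$ has the list $\mathtt{edges}(v)$ of its edges sorted by $\pi$, a pointer $\mathtt{next}(v)$ to the first unread entry, a set $\mathtt{vote}(v)$, and a match count $\mathtt{bcount}(v)$. We abbreviate

$$\mathtt{load}(v)=\mathtt{bcount}(v)+|\mathtt{vote}(v)|.$$

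Algorithm 4.1 is the algorithm of [1], with the initial votes and the later refills written as one procedure. A *round* is an iteration of the while loop. The test in Line 12 is made before each step. Lines 12–14 specify the result of a scan, which Section 4.2 computes in parallel.

**Algorithm 4.1 (PB-bM [1]).**

```
 1  draw a random order π (unless one is given); sort each edges(v) by π
 2  M ← ∅; L ← E; counts ← 0; vote sets ← ∅; pointers ← start of list
 3  W ← Fill(V)
 4  while W ≠ ∅ do
 5      M ← M ∪ W; raise each bcount(v) by the number of edges of W at v
 6      sat ← {v ∈ V(W) : bcount(v) = b(v)}
 7      finished ← W ∪ {e ∈ L : e has an endpoint in sat}
 8      delete the edges of finished from L and from all vote sets
 9      W ← Fill(V(finished) \ sat)
10  return M

    procedure Fill(U)
11      parfor v ∈ U do
12          until load(v) = b(v) or edges(v) is exhausted do
13              e ← the entry at next(v); advance next(v)
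14              if e ∈ L then add e to vote(v); increment counter(e)   // v votes for e
15      return the edges e voted for in this call with counter(e) = |V(e)|
```

Within Fill, each vertex changes only its own data and the counters. Increments commute, and the counters are tested after the join. Thus the schedule has no effect on any of the sets.

### 4.1 Correctness.

We first read three facts off the code. We then prove (1.1) and deduce the theorem. An example appears in Appendix A.

**Lemma 4.1 (Bookkeeping).**

1. *The set $\mathtt{vote}(v)$ consists of the alive edges that $\mathtt{next}(v)$ has passed.*
2. *A call of Fill returns exactly the edges that receive their last missing vote in that call. These edges are alive and not in $M$, and $\mathtt{bcount}(v)$ counts the edges of $M$ at $v$.*
3. *A vertex $v$ votes only when $\mathtt{load}(v)<b(v)$. After each call of Fill, every vertex $v$ has $\mathtt{load}(v)=b(v)$ or an exhausted list.*

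*Proof.* (1) An edge enters $\mathtt{vote}(v)$ when the pointer passes it alive, and it leaves when it dies. Dead edges stay dead.

(2) Pointers move only forward, so each endpoint votes for an edge at most once. Votes go only to alive edges, whereas an edge of $M$ dies in the round that adds it. Hence Line 5 counts each matched edge once.

(3) By (1) and (2), every edge counted at $v$ in Line 5 leaves $\mathtt{vote}(v)$ in Line 8. So Lines 5–8 together never raise a load, and every scan starts with load at most $b(v)$ and stops on reaching $b(v)$, if not before. A round changes loads only in $V(\mathtt{finished})$. Each of these vertices is either scanned again or lies in $\mathtt{sat}$, where its load is $b(v)$. ∎

**Lemma 4.2 (Sandwich).** *Throughout the run, $M\subseteq M^*\subseteq M\cup L$.*

*Proof.* This is true when $M=\emptyset$ and $L=E$. Suppose it has held so far. Only Lines 5 and 8 can affect it.

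Suppose Line 5 adds $e$ to $M$. Every endpoint $v$ has voted for $e$; consider the moment just before that vote. Each edge of $M^*$ at $v$ that precedes $e$ was then matched or alive, and $\mathtt{next}(v)$ had passed it. It was therefore counted in $\mathtt{load}(v)$, which was less than $b(v)$. By (G), $e\in M^*$.

Suppose Line 8 deletes an edge $e\notin M$. Then some endpoint $v$ of $e$ lies on $b(v)$ edges of $M\subseteq M^*$. Since $M^*$ is a $b$-matching, $e\notin M^*$. ∎

**Theorem 4.3 (Lexicographically first maximal $b$-matching).** *For every priority order and every schedule, PB-bM stops after at most $|M^*|\le m$ rounds and returns $M^*$.*

*Proof.* Each round adds a new edge to $M\subseteq M^*$, which bounds the number of rounds. By Lemma 4.2, it remains to show that $L=\emptyset$ at the end.

Suppose not, and let $e$ be the first alive edge. Some endpoint $v$ has not voted for $e$, since otherwise Fill would have returned $e$ and the next round would have removed it. So $\mathtt{next}(v)$ has not passed $e$. All entries it has passed precede $e$ and are dead, so $\mathtt{vote}(v)=\emptyset$. Lemma 4.1(3) now gives $\mathtt{bcount}(v)=b(v)$. But the round in which $\mathtt{bcount}(v)$ reached $b(v)$ left no alive edge at $v$, a contradiction. ∎

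### 4.2 Work analysis.

We store $M$ and $L$ as flags on the edges. By Lemma 4.1(1), the flags and the pointer determine $\mathtt{vote}(v)$, so we store only its size. The steps are carried out as follows.

**Sorting.** Group the pins by vertex to obtain the degrees. Then group them into buckets by the key $(v,\lceil\pi(e)\deg(v)/m\rceil)$. There are $m'$ possible keys, and prefix sums give the position of each bucket. Rank the pins within each bucket by comparing all pairs in parallel.

**Scans.** If $v$ needs $k=b(v)-\mathtt{load}(v)>0$ votes, filter windows of $1,2,4,\dots$ entries starting at $\mathtt{next}(v)$. Stop when a window contains $k$ alive edges or reaches the end of the list. This window gives the new votes and the new pointer. If the pointer moves by $d$, every earlier window is shorter than $d$. A scan thus takes $\mathcal O(1+d)$ work and $\mathcal O(\log^2m')$ depth.

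**The rest of a round.** For Lines 5–6, group the pins of $W$ by vertex and add the group sizes to the match counts. For Line 7, filter the lists of the vertices in $\mathtt{sat}$, append $W$, and remove duplicates by grouping. For Line 8, clear the alive flags and group the pins of $\mathtt{finished}$ by vertex. Then lower $|\mathtt{vote}(v)|$ by the number of edges in the group of $v$ that $\mathtt{next}(v)$ has passed; one comparison of priorities decides this for each edge. Finally, group the new votes by edge, add the group sizes to the counters, and filter out the edges to return in Line 15.

**Theorem 4.4 (Work).** *Under a uniformly random priority order, and with the primitives (P1) and (P2), PB-bM performs $\mathcal O(m')$ expected work.*

*Proof.* Consider a vertex of degree $D$. Each of its buckets covers at most $\lceil m/D\rceil$ priority values, and $\lceil m/D\rceil-1\le(m-1)/D$. Two given edges at this vertex therefore share a bucket with probability at most $1/D$. The expected number of comparisons at the vertex is $\mathcal O(D)$, so initialization takes $\mathcal O(m')$ expected work.

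All later steps take expected work linear in the number of pins they handle. A pin $(v,e)$ is charged on four occasions: when $e$ is matched, when $e$ dies, when $\mathtt{next}(v)$ passes $e$, and when $v$ enters $\mathtt{sat}$. Each occurs at most once. For the last, note that $\mathtt{bcount}(v)$ strictly increases whenever $v\in V(W)$. The total is $\mathcal O(m')$. ∎

### 4.3 Depth analysis.

**Theorem 4.5 (Depth).** *For every priority order, and with the primitives (P1) and (P2), each round of PB-bM has depth $\mathcal O(\log^2m')$ and the whole run has depth $\mathcal O(m\log^2m')$, both w.h.p.*

*Proof.* The initialization and each round consist of one parallel batch of scans, of depth $\mathcal O(\log^2m')$, and a constant number of further steps. Each further step is either deterministic with depth $\mathcal O(\log m')$ or a call of (P2) on a list of length $k\le2m'$.

For $k\ge2$ and a constant $c\ge1$, take $t=c\log(2m')/\log k$ in (P2). The call then has depth $\mathcal O(c\log m')$ except with probability at most $(m')^{-c}$. By Theorem 4.3 there are at most $m$ rounds, hence $\mathcal O(m)$ such calls. Since $c$ is arbitrary, a union bound proves both claims. ∎

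## 5 Conclusion.

PB-bM never matches an edge outside the greedy solution and never discards an edge inside it. Proving these two statements together identifies the output without any account of the order of the matches. Feasibility and maximality are inherited from SeqGreedy, and the work bound follows by charging each pin a constant number of times. We have not improved the asymptotic depth bound. The question raised in [1], of a sharper bound on the number of rounds under a random order, is not settled here.

## References

[1] S. Bakhshan, D. Grosu, H. Reinstädtler, and C. Schulz, *A parallel greedy algorithm for maximal $b$-matching in hypergraphs*, arXiv:2611.15615, 2026.

[2] G. E. Blelloch and A. C. Brady, *Parallel batch-dynamic maximal matching with constant work per update*, in Proc. SPAA, 2025, pp. 429–442.

[3] G. E. Blelloch, J. T. Fineman, Y. Gu, and Y. Sun, *Optimal parallel algorithms in the binary-forking model*, in Proc. SPAA, 2020, pp. 89–102. Numbering follows arXiv:1903.04650.

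[4] G. E. Blelloch, J. T. Fineman, and J. Shun, *Greedy sequential maximal independent set and matching are parallel on average*, in Proc. SPAA, 2012, pp. 308–317.

[5] G. De Francisci Morales, A. Gionis, and M. Sozio, *Social content matching in MapReduce*, Proc. VLDB Endowment, 4(7), 2011. arXiv:1105.4256.

[6] M. Fischer and A. Noever, *Tight analysis of parallel randomized greedy MIS*, ACM Transactions on Algorithms, 16 (2020), pp. 6:1–6:13.

[7] D. Gale and L. S. Shapley, *College admissions and the stability of marriage*, American Mathematical Monthly, 69 (1962), pp. 9–15.

[8] G. Georgiadis and M. Papatriantafilou, *Overlays with preferences: Distributed, adaptive approximation algorithms for matching with preference lists*, Algorithms, 6 (2013), pp. 824–856.

[9] A. Khan, A. Pothen, M. M. A. Patwary, N. R. Satish, N. Sundaram, F. Manne, M. Halappanavar, and P. Dubey, *Efficient approximation algorithms for weighted $b$-matching*, SIAM Journal on Scientific Computing, 38 (2016), pp. S593–S619.

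[10] R. E. Tarjan, *Data Structures and Network Algorithms*, SIAM, 1983.

## A Illustrative example.

Take the edges $e_1=\{p,q\}$, $e_2=\{q,r\}$, $e_3=\{r,v\}$, $e_4=\{v,x\}$, and $e_5=\{v,y\}$, in this priority order. Let $b(v)=2$, and give every other vertex capacity one. Then $M^*=\{e_1,e_3,e_4\}$.

Initially $v$ votes for $e_3$ and $e_4$, while $r$ votes for $e_2$. The first round matches $e_1$ and $e_4$ and discards $e_2$. Vertex $r$ then votes for $e_3$, so the second round matches $e_3$ and discards $e_5$.

| Time | $M$ | $M\cup L$ |
|---|---|---|
| Start | $\emptyset$ | $\{e_1,e_2,e_3,e_4,e_5\}$ |
| After round 1 | $\{e_1,e_4\}$ | $\{e_1,e_3,e_4,e_5\}$ |
| After round 2 | $\{e_1,e_3,e_4\}$ | $\{e_1,e_3,e_4\}$ |

Vertex $v$ acquires $e_4$ before the earlier edge $e_3$. Lemma 4.2 needs no special case for this. When $v$ voted for $e_4$, its load already included a slot for $e_3$, whether or not that edge would be matched.
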